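\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\title{An exact convergence criterion for side-by-side first-price auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\ge2$ agents who bid for one buyer in the same first-price auction, and whose bids are distorted by independent multiplicative noises with positive densities. Heymann (2025) states that, for two agents, best-response iterations converge to a unique equilibrium when the noises and the outside competition have log-concave CDFs. We show that this can fail, and we characterize the markets in which convergence is guaranteed. In smooth regular markets, which include the smooth log-concave ones, sequential best responses converge for all log-concave noises if and only if each agent's log-profit against the outside competition alone is, beyond its peak, concave in the \emph{square} of the bid. This is one case of an exact criterion for a whole scale of noise classes. The strict form of the criterion gives uniqueness, and the convergence of simultaneous, delayed and damped updates and of fictitious play. With a uniform margin and $C^2$ noise CDFs, best responses converge geometrically. Under a stronger condition on the noise, this extends to private values in a compact positive interval, which may be independent or, for two agents, arbitrarily correlated.
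\end{abstract}

\section{Context}

An advertiser who gives one campaign to several bidding agents will sometimes find them in the same auction. Each agent then treats the others as competitors and adjusts its bid to theirs. To predict what the advertiser pays, one needs to know whether these adjustments settle.

Heymann~\cite{H25}, following earlier work on duplicated second-price requests~\cite{H20}, modeled this situation with two \emph{imperfect} bidders, each of whom submits its best response multiplied by a random factor. The two theorems of~\cite{H25} state that alternating best responses converge, and that the limit does not depend on the starting point, if the CDFs of the noises and of the outside competition are log-concave. Both proofs use the monotonicity of the best response. This is deduced, in equation~(5) of~\cite{H25}, from the claim that $c^{-1}N'(b/c)/N(b/c)$ increases with the rival's bid $c$, where $N$ is the CDF of the noise. The claim holds for lognormal noise, the main example of~\cite{H25}, but it does not follow from log-concavity. In fact both statements are false in the stated generality: Lemma~\ref{lem:cycle} gives two identical bidders with smooth log-concave noise of mean one whose bids run through $1,2,3,1,2,3,\dots$, in a game with several equilibria.

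In this note we find the exact condition for convergence, for any number of bidders with different values and different outside competition. We grade noises by an \emph{order} $\theta\ge0$. Order $0$ is what the argument of~\cite{H25} needs, and order $1$ is log-concavity. In smooth regular markets, sequential best responses converge for all noises of order $\theta$ if and only if one explicit function per bidder is monotone (Theorem~\ref{th:cv}). Strict monotonicity gives uniqueness and the convergence of a wide class of learning rules (Theorem~\ref{th:learn}). For log-concave data, we obtain three simple sufficient conditions, each with the best possible constant (Theorem~\ref{th:lc}). Under further assumptions, we bound the rate (Theorem~\ref{th:rate}) and allow private values (Theorem~\ref{th:bayes}). For noiseless auctions with correlated values, the convergence of fictitious play has been studied numerically in~\cite{HM26}.

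We keep the modeling choices of~\cite{H25}. The outside competition does not react, the noise is stationary, and each bidder accounts for its rivals' noise but not for its own.

Our main tool is the sup-distance between log-bids. It is classical in power control~\cite{Yates}, including for non-monotone maps~\cite{SL}, and it is related to the rescaling in the uniqueness proof of~\cite{H25}. The passage from best responses to general learning rules follows ideas of Moulin~\cite{Moulin} and of Milgrom and Roberts~\cite{MR91}. At order $0$ the game is log-supermodular, so much of that case can also be obtained from~\cite{MR90}. At positive order, best responses need not be monotone. Afiouni and Kroer~\cite{AK26} recently gave a sufficient condition for contraction in log-coordinates in a different model, budget pacing, where homogeneity produces a factor of two as it does here. Chaotic adjustment is known in duopolies~\cite{Rand} and in autobidding~\cite{AGPS}.

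\section{Model}

There are $n\ge2$ bidders. Bidder $i$ has a value $v_i>0$, and the highest outside bid it faces has a CDF $Q_i$ that is positive and $C^2$ on $(0,v_i]$. We call $(v_i,Q_i)$ its \emph{market}. It chooses $b_i\in(0,v_i]$ and submits $b_i\varepsilon_i$. The noises $\varepsilon_i\ge0$ are independent, and their CDFs $N_i$ are $C^1$ with $N_i'>0$ on $(0,\infty)$. An atom at $0$, which represents abstention, is allowed. Against a profile $c\in\B=\prod_j(0,v_j]$, bidder $i$ maximizes
\[
\pi_i(b,c)=(v_i-b)\,Q_i(b)\prod_{j\ne i}N_j(b/c_j),\qquad b\in(0,v_i].
\]
We write $BR_i(c)$ for the maximizer when it is unique. An \emph{equilibrium} is a profile in which every bid is a best response. In~\cite{H25}, $n=2$ and the two markets coincide.

Set
\[
h_i(b)=\frac{b}{v_i-b}-\frac{bQ_i'(b)}{Q_i(b)},\qquad
\eta_j(x)=\frac{xN_j'(x)}{N_j(x)},\qquad
S_i(b,c)=\sum_{j\ne i}\eta_j(b/c_j).
\]
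Then $S_i>0$, $h_i(b)\le b/(v_i-b)$, $h_i(b)\to\infty$ as $b\to v_i$, and
\begin{equation}\label{eq:foc}
b\,\partial_b\log\pi_i(b,c)=S_i(b,c)-h_i(b).
\end{equation}

We assume throughout that each market is \emph{regular}: for some $m_i\in[0,v_i)$, the function $h_i$ is non-positive on $(0,m_i]$, and positive and strictly increasing on $(m_i,v_i)$. Thus $m_i$ is what the bidder would bid without the other agents, and by~\eqref{eq:foc} every best response lies in $(m_i,v_i)$. If $Q_i$ is log-concave, then $h_i(b)/b$ is strictly increasing, so the market is regular.

A noise has \emph{order} $\theta\ge0$ if $\eta(x)/x^\theta$ is non-increasing. The class of such noises grows with $\theta$.
\begin{itemize}
\item Order $0$ means that $N(e^w)$ is log-concave in $w$. It holds when $\log\varepsilon$ has a log-concave density~\cite{BB}, hence for lognormal, gamma and Weibull noises.
\item Order $1$ means that $N$ is log-concave.
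\item A gamma or Weibull noise of shape $k$, combined with a positive probability of abstention, has order $k$. It does not have order $0$, and for $k>1$ it is not log-concave.
\end{itemize}

Our criterion is
\begin{equation}\tag{$C_\theta$}
\text{for every } i,\quad b\mapsto h_i(b)/b^{2\theta}\ \text{ is non-decreasing on }(m_i,v_i).
\end{equation}
It holds \emph{strictly} if these functions are strictly increasing. In terms of the elasticity $e_i(b)=bh_i'(b)/h_i(b)$, it reads $e_i\ge2\theta$ on $(m_i,v_i)$. For $\theta>0$, it says that $\log[(v_i-b)Q_i(b)]$ is concave in $b^{2\theta}$ on that interval. By regularity, $(C_0)$ always holds strictly.

For example, if $Q$ is proportional to $b^\gamma$ on $[0,v]$ with $\gamma>0$, then
\begin{equation}\label{eq:power}
e=\frac{(h+\gamma)(h+\gamma+1)}{h},\qquad \min e=\bigl(\sqrt\gamma+\sqrt{\gamma+1}\bigr)^2 .
\end{equation}
In such a market, $(C_1)$ holds exactly when $\gamma\ge1/8$.

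We write $d(c,c')=\max_j|\log(c_j'/c_j)|$, and $d_{-i}(c,c')$ for the same maximum over $j\ne i$. For $t\in(0,1)$, we put $K_t=\prod_j[tv_j,v_j]$.

\section{Convergence of best response iterations}

A \emph{sequential iteration} starts in $\B$. At each step one bidder switches to a best response to the current profile. The order is arbitrary, except that every bidder moves infinitely often. Our main result is that \textbf{$(C_\theta)$ is necessary and sufficient for convergence under all noises of order $\theta$}.

\begin{theorem}\label{th:cv}
Fix $n\ge2$ regular markets and $\theta\ge0$.
\begin{enumerate}
\item[(a)] If $(C_\theta)$ holds and the noises have order $\theta$, then best responses exist and are unique, and every sequential iteration converges to an equilibrium.
\item[(b)] If $(C_\theta)$ fails, then for every $\ell>0$ there are noises of order $\theta$ such that no sequential iteration started in $\prod_i[\ell,v_i]$, outside two hyperplanes, converges.
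\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:peak}, $BR$ is well defined and continuous, and it maps into itself a box $K_t$ that contains the starting point $b^{(0)}$. Brouwer's theorem gives an equilibrium $b^\star$. By Lemma~\ref{lem:key}, $BR_i$ has the following property in log-coordinates.
\begin{quote}
$(\ast)$ The best response moves by at most $d_{-i}(c,c')$. If it moves by exactly $d_{-i}(c,c')>0$, then every rival has moved by the same amount in the opposite direction.
\end{quote}
A bidder who moves twice in a row changes nothing the second time, so we may assume that consecutive movers differ.

\emph{Two bidders.} The moves alternate, and the successive log-bids $z_k$ of the second mover form an orbit of the composition $T$ of the two best responses, written in log-coordinates. By $(\ast)$, $T$ is $1$-Lipschitz. If $|Tz-Tz'|=|z-z'|$, then the sign of the difference has been reversed twice, so $Tz-Tz'=z-z'$. Let $z^\star$ be the fixed point of $T$ given by $b^\star$, and let $w$ be a cluster point of $(z_k)$. Since $|z_k-z^\star|$ is non-increasing, $|Tw-z^\star|=|w-z^\star|$, and hence $Tw=w$. Then $|z_k-w|$ is non-increasing too, so $z_k\to w$. By continuity, the profile converges to an equilibrium.

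\emph{At least three bidders.} Let $y^{(k)}=\log b^{(k)}-\log b^\star$. By $(\ast)$, $\|y^{(k)}\|_\infty$ decreases to a limit $D$. Suppose that $D>0$. Every coordinate is overwritten infinitely often, so there are infinitely many steps $k$ at which the mover's new coordinate has absolute value at least $D$. Along a subsequence of these steps, the mover is a fixed bidder $i$, the previous mover is a fixed $j\ne i$, and
\[
\bigl(y^{(k-2)},y^{(k-1)},y^{(k)}\bigr)\to(y,y',y'').
\]
The three limits have norm $D$, and $y_i''=\sigma D$ for a sign $\sigma$. By continuity, $y_i''$ is the best response to $y'$, so $(\ast)$ gives $y_l'=-\sigma D$ for all $l\ne i$. In particular $y_j'=-\sigma D$. As $y_j'$ is the best response to $y$, we get $y_l=\sigma D$ for all $l\ne j$. But a third bidder $l\notin\{i,j\}$ has not moved, so $y_l=y_l'$, a contradiction. Hence $b^{(k)}\to b^\star$.

(b) We make one bidder overreact downward to a second one, who almost copies the first. After relabeling, $e_1(a_1)<2\theta$ at some $a_1\in(m_1,v_1)$. Choose $\rho_1\in(1/2,1)$ with $\rho_1e_1(a_1)<\theta$, and then $\rho_2<0$ with
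\[
\Lambda:=\frac{\rho_1}{1-\rho_1}\cdot\frac{-\rho_2}{1-\rho_2}>1 .
\]
Fix $a_2\in(m_2,v_2)$. For $i=1,2$, let $I_i$ and $\phi_i$ be the interval and the function that Lemma~\ref{lem:design} associates with $(a_i,\rho_i,s)$. Take $s$ so small that $I_i\subset(m_i,v_i)$ and $\rho_1e_1<\theta$ on $I_1$. Then take $\delta>0$ so small that $h_i\ge(n-1)\delta$ on $I_i$ and
\begin{equation}\label{eq:delta}
\rho_1\,b\,h_1'(b)\le\theta\,\bigl(h_1(b)-(n-2)\delta\bigr)\qquad\text{on }I_1 .
\end{equation}
Define $\tilde\eta_j=\delta$ for $j\ge3$, and
\[
\tilde\eta_2(x)=\phi_1\Bigl(\log\frac{xa_2}{a_1}\Bigr)-(n-2)\delta,\qquad
\tilde\eta_1(x)=\phi_2\Bigl(\log\frac{xa_1}{a_2}\Bigr)-(n-2)\delta .
\]
These functions are bounded and at least $\delta$. Every $\tilde\eta_j(x)/x^\theta$ is non-increasing: for $j=2$ by~\eqref{eq:delta}, and for $j\neq2$ because $\tilde\eta_j$ is non-increasing.

Decrease $\ell$ so that $0<\ell/(v_i-\ell)<\delta$ for all $i$. Lemma~\ref{lem:design}(a) gives noises of order $\theta$ with $\eta_j=\tilde\eta_j$ on $(0,\max_iv_i/\ell]$. While all bids are at least $\ell$, only this range of ratios matters, and $S_i\ge\delta>h_i$ on $(0,\ell]$. So best responses exist and all bids remain at least $\ell$.

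Put $y=\log(b_1/a_1)$ and $z=\log(b_2/a_2)$. Then $S_1=\phi_1(y-z)$ and $S_2=\phi_2(z-y)$, whatever the other bidders do. By Lemma~\ref{lem:design}(b), bidder 1 answers $z$ with $\beta_{\rho_1}(z)$, and bidder 2 answers $y$ with $\beta_{\rho_2}(y)$. The map $T=\beta_{\rho_2}\circ\beta_{\rho_1}$ is continuous and strictly decreasing, and $Tz=-\Lambda z$ near $0$. Suppose that initially $b_1\ne a_1$ and $b_2\ne a_2$. From the first move of bidder 1 on, the successive values of $z$ form an orbit of $T$ that avoids $0$. Its limit could only be the unique fixed point $0$, which is impossible because $\Lambda>1$.
\end{proof}

We now let the bidders use stale or averaged information. A \emph{learning sequence} starts in $\B$ and satisfies
\[
b_i^{(k)}=(1-\lambda_i^k)\,b_i^{(k-1)}+\lambda_i^k\,\tilde b_i^k,\qquad
\tilde b_i^k\in\arg\max_b\int\pi_i(b,c)\,\mu_i^k(dc),
\]
where $\lambda_i^k\in[0,1]$ and $\sum_k\lambda_i^k=\infty$. The belief $\mu_i^k$ is the law of $(b_j^{(k_j)})_{j\ne i}$ for random dates $k_j<k$, and we require that $\min_jk_j\to\infty$ in probability as $k\to\infty$. Sequential, simultaneous, delayed and damped best responses are learning sequences. So is fictitious play, which corresponds to uniform dates. Under the strict criterion, \textbf{all these rules find the same equilibrium}.

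\begin{theorem}\label{th:learn}
\begin{enumerate}
\item[(a)] If the noises have order $\theta$ and $(C_\theta)$ holds strictly, then there is exactly one equilibrium, and every learning sequence converges to it.
\item[(b)] If $n\ge3$, the noises have order $\theta$ and $(C_\theta)$ holds, then the equilibrium is unique.
\item[(c)] If two bidders share a market in which $(C_\theta)$ does not hold strictly, then some common noise of order $\theta$ yields a continuum of equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:key}, whenever $c\ne c'$,
\begin{equation}\label{eq:strict}
|\log BR_i(c')-\log BR_i(c)|<d(c,c')\qquad\text{for all }i .
\end{equation}
Hence there is at most one equilibrium. Given a learning sequence, let $B=\prod_i[b_i^-,b_i^+]$ be the box of Lemma~\ref{lem:box}, and let $i$ maximize $b_i^+/b_i^-$. Let $c$ and $c'$ minimize and maximize $BR_i$ on $B$. Then
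\[
\log BR_i(c')-\log BR_i(c)\ge\log(b_i^+/b_i^-)\ge d(c,c').
\]
By~\eqref{eq:strict}, $c=c'$, so $b_i^+=b_i^-$ and $B$ is a point. By Lemma~\ref{lem:box}, this point is an equilibrium.

(b) For $n\ge3$, the proof of Theorem~\ref{th:cv}(a) shows that the iteration converges to $b^\star$, and $b^\star$ could be any equilibrium.

(c) There is an open subinterval of $(m,v)$ on which $e\le2\theta$. Apply Lemma~\ref{lem:design} at a point $a$ of this interval, with $\rho=1/2$ and $s$ small. Then $\tilde\eta(x)=\phi(\log x)$ has elasticity at most $\theta$. Give both bidders a noise of order $\theta$ with $\eta=\tilde\eta$ on $(0,2v/a]$. Since $\beta_{1/2}(z)=-z$ near $0$, the profile $(ae^z,ae^{-z})$ is an equilibrium for every small $z$.
\end{proof}

The case $\theta=0$ puts no further condition on the markets, and it contains the situation in which the argument of~\cite{H25} is valid. We now return to the hypotheses stated there. \textbf{Log-concavity suffices once any one of three conditions is added.} They concern the shape of the noise, the outside competition, and the pressure that the agents put on one another.

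\begin{theorem}\label{th:lc}
Suppose that all the $Q_i$ and $N_j$ are log-concave. Each of the following conditions implies that the equilibrium is unique and that every learning sequence converges to it:
\begin{enumerate}
\item[(i)] every noise has order $1/2$;
\item[(ii)] $v_iQ_i'(v_i/2)/Q_i(v_i/2)\ge1$ for every $i$;
\item[(iii)] $\sum_{j\ne i}\eta_j(v_i/v_j)\ge2$ for every $i$.
\end{enumerate}
If $1/2$ is increased in (i), or $1$ is decreased in (ii), or $2$ is decreased in (iii), then a sequential iteration can fail to converge, already for two bidders who share a market.
\end{theorem}

\begin{proof}
Under (i), apply Theorem~\ref{th:learn}(a) with $\theta=1/2$, since $h_i(b)/b$ is strictly increasing.

For the other two cases take $\theta=1$, and drop the index $i$ from the market. The function $q=Q'/Q$ is non-negative and non-increasing, and
\[
\frac{h(b)}{b^2}=\frac1{b(v-b)}-\frac{q(b)}b=\frac1{v(v-b)}-\frac{q(b)-1/v}{b}.
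\]
The first expression is strictly increasing on $[v/2,v)$. Under (ii), $q\ge1/v$ on $(0,v/2]$, so the second is strictly increasing there. Thus (ii) implies that $(C_1)$ holds strictly.

Under (iii), every $t<1/2$ is a floor in the sense of Lemma~\ref{lem:peak}, because $h_i(tv_i)\le t/(1-t)<2t$. So Lemmata~\ref{lem:peak} and~\ref{lem:box} apply. Let $B$ be the box of a learning sequence, and let $t=\min_ib_i^-/v_i$. If $t<1/2$, then $b_i^-\ge\min_BBR_i>tv_i$ for every $i$, which is absurd. Hence $B\subset K_{1/2}$. Constant sequences show that all equilibria lie in $K_{1/2}$ as well. On $K_{1/2}$ we have $BR_i>tv_i$ for all $t<1/2$, so $BR_i\ge v_i/2$. As $h_i(b)/b^2$ is strictly increasing on $[v_i/2,v_i)$, Lemma~\ref{lem:key} gives~\eqref{eq:strict} on $K_{1/2}$. The proof of Theorem~\ref{th:learn}(a) now applies unchanged.

For sharpness, take $Q(b)=e^{\nu(b-v)}$ on $[0,v]$ with $0<\nu v<1$. Then $m=0$ and $h(b)/b\to1/v-\nu>0$ as $b\to0$, so $(C_\theta)$ fails for every $\theta>1/2$. Theorem~\ref{th:cv}(b) with $\theta\in(1/2,1]$ provides log-concave noises without convergence. Since $vQ'/Q=\nu v$ can be any number in $(0,1)$, this settles both (i) and (ii). Lemma~\ref{lem:cycle}(b) settles (iii).
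\end{proof}

With a common value and a common noise, (iii) reads $(n-1)N'(1)/N(1)\ge2$. So any given log-concave noise yields convergence in every log-concave market once there are enough agents.

When the criterion holds with a margin, \textbf{the convergence is geometric, with an explicit rate}. A \emph{round} is either one simultaneous update, or a stretch of a sequential iteration in which everyone moves.

\begin{theorem}\label{th:rate}
Suppose that the noises have order $\theta$ and that $e_i\ge p>2\theta$ on $(m_i,v_i)$ for all $i$. Let $t$ be small enough that $BR(K_t)\subset K_t$. Suppose that, for some $\kappa\ge0$, each $x^\kappa\eta_j(x)$ is non-decreasing on an interval that contains all ratios of bids in $K_t$; such a $\kappa$ exists if the $N_j$ are $C^2$. Then $BR$ is a contraction of $(K_t,d)$ with factor
\[
\tau=\max\Bigl\{\frac{\theta}{p-\theta},\ \frac{\kappa}{p+\kappa}\Bigr\}<1 .
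\]
From any start in $K_t$, the distance to the equilibrium after $k$ rounds is at most $\tau^k\log(1/t)$.
\end{theorem}

\begin{proof}
Let $b=BR_i(c)\le b'=BR_i(c')$, and put $u=\log(b'/b)$ and $D=d(c,c')$. From $b/c_j$ to $b'/c_j'$, the logarithm of the ratio changes by some $w_j\in[u-D,u+D]$. So $\log\eta_j$ rises by at most $\theta(u+D)$ if $w_j\ge0$, and by at most $\kappa(D-u)$ if $w_j<0$. Meanwhile $\log h_i$ rises by at least $pu$. Since $h_i=S_i$ at both best responses,
\[
pu\le\max\{\theta(u+D),\ \kappa(D-u)\},
\]
which gives $u\le\tau D$. The distance to the equilibrium therefore never increases, and a round multiplies it by at most $\tau$.
\end{proof}

Finally, the agents may hold different estimates of the buyer's value. Let $v_1,\dots,v_n$ be random in $[\underline v,\bar v]\subset(0,\infty)$, independent of the noises and of the outside bids, with bidder $i$ observing only $v_i$. We assume that, given $v_i$, the other values are independent, and we fix versions of their conditional laws. This covers independent values for any $n$, and \emph{every} joint law for $n=2$. A \emph{strategy} is a Borel map $\sigma_i:[\underline v,\bar v]\to(0,\bar v]$ that is bounded away from $0$. With value $v$, bidder $i$ maximizes
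\[
(v-b)\,Q_i(b)\prod_{j\ne i}\E\bigl[N_j(b/\sigma_j(v_j))\mid v_i=v\bigr].
\]
A \emph{Bayesian equilibrium} is a profile of strategies that are optimal at every value. For noises with CDF concave in $x^\theta$, \textbf{the same exponent gives convergence with private values}.

\begin{theorem}\label{th:bayes}
In this setting, suppose that each $N_j$ is $C^2$ on $(0,\infty)$ with $x^{1-\theta}N_j'(x)$ non-increasing. Suppose also that, for some $p>2\theta$, every market $(v,Q_i)$ with $v\in[\underline v,\bar v]$ is regular and has $e\ge p$. Then there is exactly one Bayesian equilibrium. From any strategy profile, simultaneous and sequential best responses converge to it uniformly in the values, and geometrically in the number of rounds.
\end{theorem}

\begin{proof}
Put $G_j(x)=xN_j'(x)$, so that $G_j(x)/x^\theta$ is non-increasing. Equation~\eqref{eq:foc} holds with $h_i(b;v)$, the function of the market $(v,Q_i)$, and with
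\[
S_i(b;v)=\sum_{j\ne i}\frac{\E[G_j(b/\sigma_j(v_j))\mid v_i=v]}{\E[N_j(b/\sigma_j(v_j))\mid v_i=v]} .
\]
The function $S_i(b;v)/b^\theta$ is non-increasing in $b$. Let $\Sigma_\ell$ be the set of profiles with values in $[\ell,\bar v]$, which is complete for the sup-distance between logarithms. On $\Sigma_\ell$,
\[
S_i(\ell;v)\ge(\ell/\bar v)^\theta\sum_{j\ne i}G_j(1).
\]
On the other hand, $h_i(\ell;v)\le h_i(\ell;\underline v)$, and the latter is non-positive or $O(\ell^p)$ as $\ell\to0$. So for small $\ell$ we have $S_i(\ell;v)>h_i(\ell;v)$ for all $i$ and $v$. As in Lemma~\ref{lem:peak}, the best response is then unique and exceeds $\ell$. It is Borel in $v$, since it exceeds $b$ exactly when $v>b$ and $S_i(b;v)>h_i(b;v)$. Thus $BR$ maps $\Sigma_\ell$ into itself.

Let $L$ be a Lipschitz constant of all the $\log G_j$ and $\log N_j$, as functions of $\log x$, for $x\in[\ell/\bar v,\bar v/\ell]$. Take two profiles of $\Sigma_\ell$ at distance $D$. Let $b\le b'$ be the best responses of bidder $i$ at a value $v$, and put $u=\log(b'/b)$. For every $v_j$, the logarithm of the argument of $G_j$ and $N_j$ changes by an amount in $[u-D,u+D]$. Hence $\log G_j$ rises by at most $\theta(u+D)+L(D-u)^+$, and $\log N_j$ falls by at most $L(D-u)^+$. These bounds pass to the expectations, so
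\[
pu\le\theta(u+D)+2L(D-u)^+ .
\]
As $p>2\theta$, this excludes $u>D$, and it then gives $u\le\frac{\theta+2L}{p-\theta+2L}\,D$. So $BR$ is a contraction of $\Sigma_\ell$. Any two profiles lie in a common $\Sigma_\ell$ with $\ell$ small, and Banach's theorem completes the proof.
\end{proof}

By~\eqref{eq:power}, Theorem~\ref{th:bayes} applies, for instance, when the outside bid is uniform on $[0,\bar v]$ and the noises are gamma or Weibull of shape at most $2.9$. Unlike Theorems~\ref{th:cv}(a), \ref{th:learn}(a) and~\ref{th:rate}, it does not cover lognormal noise.

\section{Technical lemmata}

Call $t\in(0,1)$ a \emph{floor} if $h_i(tv_i)<t^\theta\sum_{j\ne i}\eta_j(v_i/v_j)$ for every $i$.

\begin{lemma}\label{lem:peak}
Suppose that the noises have order $\theta$, that each $h_i(b)/b^\theta$ is strictly increasing on $(m_i,v_i)$, and that every small enough $t$ is a floor. The last two conditions follow from $(C_\theta)$. Then $\pi_i(\cdot,c)$ strictly increases up to a point $BR_i(c)$ and strictly decreases after it, and $BR_i$ is continuous on $\B$. If $t$ is a floor and $c\in K_t$, then $BR_i(c)>tv_i$.
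\end{lemma}

\begin{proof}
Assume $(C_\theta)$. Then $h_i(b)/b^\theta$ is strictly increasing, by regularity if $\theta=0$, and as the product of $b^\theta$ and $h_i(b)/b^{2\theta}$ otherwise. For small $t$, the floor inequality is clear if $m_i>0$. If $m_i=0$, it follows from $h_i(b)=O(b^{2\theta})$ when $\theta>0$, and from $h_i(b)\le b/(v_i-b)$ when $\theta=0$.

Now let $t$ be a floor and $c\in K_t$. Every $c\in\B$ is of this form. The ratio $tv_i/c_j$ lies between $tv_i/v_j$ and $v_i/v_j$, so $\eta_j(tv_i/c_j)\ge t^\theta\eta_j(v_i/v_j)$. Hence $S_i-h_i>0$ at $b=tv_i$. This difference is also positive on $(0,m_i]$. On $(m_i,v_i)$, the function $(S_i-h_i)/b^\theta$ is strictly decreasing and tends to $-\infty$. So~\eqref{eq:foc} changes sign exactly once, at a point above $tv_i$. Its strict signs on either side of that point persist under a small change of $c$, which gives continuity.
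\end{proof}

\begin{lemma}\label{lem:key}
Suppose that the noises have order $\theta$. Let $b<b'$ be best responses of bidder $i$ to $c$ and $c'$, with
\begin{equation}\label{eq:pair}
h_i(b)/b^{2\theta}\le h_i(b')/(b')^{2\theta}.
\end{equation}
Then $\log(b'/b)\le d_{-i}(c,c')$. If equality holds, then~\eqref{eq:pair} is an equality and $c_j'/c_j=b/b'$ for all $j\ne i$.
\end{lemma}

\begin{proof}
Let $u=\log(b'/b)>0$, and suppose that $u\ge d_{-i}(c,c')$. Then $w_j=u-\log(c_j'/c_j)$ lies in $[0,2u]$ for $j\ne i$. With $x_j=b/c_j$, the first-order conditions give
\[
e^{2\theta u}h_i(b)\le h_i(b')=\sum_{j\ne i}\eta_j(e^{w_j}x_j)\le\sum_{j\ne i}e^{\theta w_j}\eta_j(x_j)\le e^{2\theta u}h_i(b).
\]
So all these inequalities are equalities. The first one is~\eqref{eq:pair}, and it forces $\theta>0$ because $h_i(b')>h_i(b)$. Since $\eta_j>0$, the last one forces $w_j=2u$ for all $j\ne i$. That is, $c_j'/c_j=e^{-u}$, and so $u=d_{-i}(c,c')$.
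\end{proof}

\begin{lemma}\label{lem:box}
Under the hypotheses of Lemma~\ref{lem:peak}, consider a learning sequence. Let $b_i^-=\liminf_kb_i^{(k)}$, $b_i^+=\limsup_kb_i^{(k)}$ and $B=\prod_i[b_i^-,b_i^+]$. Then $B\subset\B$, and for every $i$,
\[
\min_BBR_i\le b_i^-\le b_i^+\le\max_BBR_i .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be a belief carried by a compact box $C\subset\B$. By Lemma~\ref{lem:peak}, $\int\pi_i(\cdot,c)\,\mu(dc)$ strictly increases below $\min_CBR_i$ and strictly decreases above $\max_CBR_i$. Its maximizers therefore lie between these two numbers. Choose a floor $t$ with $b^{(0)}\in K_t$. By induction, all the $b^{(k)}$ and $\tilde b^k$ lie in $K_t$.

Let $\tilde b$ be a cluster point of $(\tilde b_i^k)_k$. Along a further subsequence, $\mu_i^k$ converges weakly to some $\mu$. As the dates tend to infinity, $\mu$ is carried by $B$. By continuity of $\pi_i$, the bid $\tilde b$ maximizes $\int\pi_i(\cdot,c)\,\mu(dc)$, so $\tilde b\in[\min_BBR_i,\max_BBR_i]$.

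Thus, for any $A>\max_BBR_i$, we eventually have $\tilde b_i^k\le A$, and then
\[
(b_i^{(k)}-A)^+\le(1-\lambda_i^k)(b_i^{(k-1)}-A)^+.
\]
Since $\sum_k\lambda_i^k=\infty$, we get $b_i^+\le A$. The lower bound is proved in the same way.
\end{proof}

The next lemma builds noises with prescribed best responses. For $s>0$, fix a smooth odd function $\chi$ on $\mathbb R$ with $|\chi|<s$, $0<\chi'\le1$, and $\chi(w)=w$ near $0$.

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item[(a)] Let $\tilde\eta>0$ be continuous and bounded on $(0,\infty)$, with $\tilde\eta(x)/x^\theta$ non-increasing. For every $X>0$, there is a noise of order $\theta$ with $\eta=\tilde\eta$ on $(0,X]$.
\item[(b)] Let $\rho<1$ be non-zero, and let $a$ be such that $I=[ae^{-|\rho|s},ae^{|\rho|s}]\subset(m_i,v_i)$. Put $\phi(w)=h_i(ae^{\rho\chi(w)})$. If $z\in\mathbb R$ and $S_i(b,c)=\phi(\log(b/a)-z)$ for all $b\in(0,v_i)$, then the unique best response to $c$ is $ae^{\beta_\rho(z)}$, where $y=\beta_\rho(z)$ solves $y=\rho\chi(y-z)$. The map $\beta_\rho$ is continuous and strictly monotone, and $\beta_\rho(z)=-\rho z/(1-\rho)$ near $0$.
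\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\omega$ be smooth, positive and non-increasing, with $\omega=1$ on $(0,X]$ and $\omega(x)\le1/x$ for large $x$. Take $N(x)=\exp\bigl(-\int_x^\infty\tilde\eta(w)\omega(w)\,dw/w\bigr)$. Then $\eta=\tilde\eta\omega$.

(b) By regularity, at $b=ae^y$ the derivative~\eqref{eq:foc} has the sign of $\rho\chi(y-z)-y$. This expression is strictly decreasing in $y$ and has a zero, with $ae^y\in I$. The graph of $\beta_\rho$ is the curve $w\mapsto(\rho\chi(w)-w,\ \rho\chi(w))$. Its first coordinate is a decreasing bijection of $\mathbb R$, and its second is strictly monotone. The remaining claims follow.
\end{proof}

We end with two explicit cycles under the hypotheses of~\cite{H25}. We use the theorem of Li and Yorke~\cite{LY}: a continuous map of an interval into itself that has a point of least period three has points of every least period.

\begin{lemma}[Non-convergence under log-concavity]\label{lem:cycle}
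Consider two bidders who share a market.
\begin{enumerate}
\item[(a)] Let $v=10$ and $Q(b)=100b/(1+100b)$. There is a common noise of mean one, with a smooth log-concave CDF and no atom, such that $BR(1)=2$, $BR(2)=3$ and $BR(3)=1$. This game has more than one equilibrium.
\item[(b)] For every $R\in(0,2)$, there are a log-concave market and log-concave noises with $\eta_1(1),\eta_2(1)\ge R$ for which alternating best responses cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be log-concave, and put $g(b)=h(b)/b$. Any smooth, positive, non-increasing function $r$ on $(0,\infty)$ that is integrable at infinity defines a log-concave CDF $N(x)=\exp(-\int_x^\infty r)$, with $\eta(x)=xr(x)$. The payoff against this noise is strictly log-concave. So $b$ is the best response to $c$ if and only if $r(b/c)=c\,g(b)$.

(a) Here $Q$ is concave and $g(b)=\frac1{10-b}-\frac1{b(1+100b)}$. We need
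\[
r(\tfrac13)=3g(1)=\tfrac{92}{303},\qquad
r(\tfrac32)=2g(3)=\tfrac{256}{903},\qquad
r(2)=g(2)=\tfrac{197}{1608}.
\]
These values, about $0.304$, $0.283$ and $0.123$, are positive and decreasing, so a suitable $r$ exists. We may also require $\int_0^1r=\infty$, which removes the atom at $0$, and $\int_0^\infty xr(x)\,dx<\infty$. The functions $r$ that meet all these requirements form a convex set.

The mean of the noise is $\int_0^\infty(1-N)\le\int_0^\infty xr(x)\,dx$. It is below $1$ if $r\le0.31$ outside a small neighborhood of $0$, in which $xr(x)\le1$, and $r$ drops quickly after $2$. It is above $1$ if $r\ge0.1$ on $(0,20]$, since then $N\le e^{-1}$ on $(0,10]$. By dominated convergence, the mean is continuous along the segment between two such choices, so it equals $1$ somewhere on that segment.

By Lemma~\ref{lem:peak} with $\theta=1$ and $m>0$, $BR$ is a continuous map of $(0,10]$ into itself. It has a point of least period three, hence an orbit $\{c,c'\}$ of least period two. Both $(c,c')$ and $(c',c)$ are equilibria.

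(b) Take $v=1$. If $a<a'<1/2$, then $a(1-a)<a'(1-a')$. Choosing $a$ and $a'$ close to $1/2$, we can therefore find $1/2<c<c'<1$ with
\[
\frac{1-a}{1-a'}<\frac{c'}{c}<\frac{a'}{a}\qquad\text{and}\qquad\frac{c}{1-a'}>R .
\]
Let $Q(b)=b/(b+\epsilon)$. As $\epsilon\to0$, $g(b)\to1/(1-b)$ for each $b\in(0,1)$. So for small $\epsilon$,
\[
c'g(a)>c\,g(a')>R\qquad\text{and}\qquad a'g(c')>a\,g(c)>0 .
\]
Since $a/c'<a'/c<1$, we can choose $r_2$ with $r_2(a/c')=c'g(a)$, $r_2(a'/c)=c\,g(a')$ and $r_2(1)=R$. Since $1<c'/a'<c/a$, we can choose $r_1$ with $r_1(1)>R$, $r_1(c'/a')=a'g(c')$ and $r_1(c/a)=a\,g(c)$. Then $BR_1(c)=a'$, $BR_2(a')=c'$, $BR_1(c')=a$ and $BR_2(a)=c$.
\end{proof}

\end{document}
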